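\documentclass[11pt,titlepage]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Kol}{\mathrm{Kol}}
\newcommand{\hd}[1]{\vskip 3mm\noindent\textbf{#1}\ }
\newcommand{\pend}{\hfill$\square$\vskip 3mm}

\begin{document}
\title{\LARGE Non-asymptotic normal approximation of the least trimmed squares
up to the optimal dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference with the least trimmed squares (LTS) rests on a linear expansion that
was established for a fixed number $p$ of parameters. The objective is not
convex and its minimizer jumps as the data move, so the sharp tools of
high-dimensional M-estimation do not apply. Empirical process arguments need
$p^3$ to be small compared with the sample size $n$.

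\vskip 3mm\noindent
This article proves the expansion for every contrast of the slopes and every
log-concave design, with a finite sample remainder of order $(K^2p/n)^{1/4}$.
Here $K$ is the Poincar\'e constant of the standardized design, which is at most
of order $\log p$. The classical normal limit therefore holds whenever
$p\log^2p=o(n)$, and whenever $p=o(n)$ if $K$ is bounded. A matching lower bound
shows that neither the order $(p/n)^{1/4}$ nor the condition $p=o(n)$ for the
expansion can be improved. For the penalized LTS with many nuisance covariates,
consistency at any rate is shown to imply normality of the coefficients of
randomized continuous covariates, without sample splitting, debiasing or
incoherence. The main tool is a variance inequality for minimum values in which
the jumps of the minimizer enter with a favorable sign.

\bigskip\noindent{\bf Key words and phrases:} least trimmed squares, growing
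dimension, non-convex objective, Bahadur representation, log-concave design,
sparse regression.

\bigskip\noindent{\bf Running title:} Normal approximation of the least trimmed
squares.
\end{abstract}

\section{Introduction}

\subsection{The least trimmed squares with and without a penalty}

Consider observations that follow the model
\begin{equation}\label{model}
y_i=x_i^\top\beta_0+m_{0i}+e_i,\qquad i\in\{1,\dots,n\}.
\end{equation}
The slope $\beta_0\in\R^d$ is the parameter of interest, the $x_i$ are random
covariates and the $e_i$ are errors. The non-random vector $m_0\in\R^n$ holds
the intercept and the effect of any further covariates. A candidate $(\beta,m)$
has residuals $r_i=y_i-x_i^\top\beta-m_i$, with ordered squares
$r^2_{1:n}\le\dots\le r^2_{n:n}$. Fix $\alpha\in(0,1)$, and let the number $h$
of retained residuals satisfy $|h-\alpha n|\le d+1$. We write $\|\cdot\|$ for
the Euclidean norm and $1_n$ for the vector of ones.

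\hd{Definition 1.1 Penalized LTS.} Let $\Pi:\R^n\to[0,\infty]$ be a non-random
penalty with $\Pi(m_0)<\infty$ and $\Pi(m+t1_n)=\Pi(m)$ for all $t\in\R$. The
estimator is any measurable choice of
\begin{equation}\label{est}
(\widehat\beta,\widehat m)\in\arg\min_{\beta\in\R^d,\ m\in\R^n}
\Big\{\frac1n\sum_{i=1}^h r^2_{i:n}+\Pi(m)\Big\},
\end{equation}
where the minimum is assumed to be attained.

\vskip 3mm
Three cases are of particular interest. In the last two, $U$ is a fixed
$n\times q$ matrix, and $q$ may be much larger than $n$.
\begin{itemize}
\item[\textbf{(O)}] \emph{Ordinary LTS.} The vector $m$ is constant and is not
penalized. There are $p=d+1$ parameters.
\item[\textbf{(E)}] \emph{Elastic net LTS.} Here $m=t1_n+U\gamma$, with penalty
$\lambda_1\|\gamma\|_1+\lambda_2\|\gamma\|^2$, where $0<\lambda_1\le1$ and
$\lambda_2\ge0$. The columns of $U$ have norm at most $\sqrt n$.
\item[\textbf{(S)}] \emph{Best subset LTS.} Here $m=t1_n+U\gamma$, where
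$\gamma$ has at most $s$ non-zero entries, $1\le s\le q$, and there is no other
penalty.
\end{itemize}
In each case the minimum is attained, since it is the smallest of finitely many
least squares or elastic net minima. We write $\gamma_0$ for the true $\gamma$.

The LTS is due to Rousseeuw (1984). For fixed $p$ its normal limit was studied
by Rousseeuw and Leroy (1987), V\'\i\v sek (2006), \v C\'\i\v zek (2006) and Zuo
(2024). Penalized versions were introduced by Alfons et al.\ (2013) and Kurnaz
et al.\ (2018), and Yang et al.\ (2018) bounded the errors of trimmed
regularized estimators.

\subsection{From error bounds to inference}

Zuo (2025) (Z25) argued that fixed-dimension limits are of little use for the
data to which the LTS is now applied, and proposed finite sample bounds as a
basis for inference. The bounds in Z25 contain $n^{-1}\log\binom nh$, so they do
not tend to zero when a fixed fraction is trimmed. Moreover, even an optimal
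bound on the norm of the error would not give a useful interval for one
coefficient. For that one needs the distribution of
$a^\top(\widehat\beta-\beta_0)$. We ask how large the dimension can be before
the classical description of this distribution fails.

For M-estimators the question goes back to Huber (1973). Up to logarithms,
Portnoy (1985) and Mammen (1989) reached $p^{3/2}=o(n)$ for smooth scores, and
Welsh (1989) and He and Shao (2000) reached $p^3=o(n)$ for scores with jumps.
Dimensions comparable to $n$ have been treated for convex problems, see El
Karoui et al.\ (2013), Lei et al.\ (2018) and Bellec and Zhang (2023). Those
proofs use the stability or differentiability of the minimizer in the data. The
non-convex theory of Loh (2017) and Mei et al.\ (2018) uses curvature of the
sample objective near the truth. The LTS has neither property: its objective has
a concave kink wherever the retained set changes, and its minimizer is
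discontinuous. To our knowledge no limit law for the LTS in growing dimension
has been published.

We obtain the classical expansion in essentially the whole range $p=o(n)$. The
proof studies the minimum \emph{value} in (\ref{est}) as a function of the data.
This function is a minimum of smooth functions, so its Hessian is bounded from
above. We show that this one-sided bound is enough.

\vskip 3mm\noindent
Section 2 gives the assumptions and the variance inequality. Section 3 contains
the normal approximations and the lower bound. Section 4 discusses what remains
open. All proofs are in the Appendix.

\section{A variance inequality for minimum values}

We make two assumptions.

\hd{A1.} The $x_i$ are i.i.d.\ with a log-concave density and covariance matrix
$\Sigma$. The vector $\tilde x=\Sigma^{-1/2}(x_1-\E x_1)$ satisfies
$\mathrm{Var}\,g(\tilde x)\le K\,\E\|\nabla g(\tilde x)\|^2$ for all smooth $g$.

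\hd{A2.} The $e_i$ are i.i.d.\ and independent of the covariates. Their density
$f$ is positive and $C^2$, with $\int f'^2/f<\infty$ and $\int|f''|<\infty$.
Define $\xi$ by $\PP(|e_1|\le\xi)=\alpha$, and put $\ell(v)=\min(v^2,\xi^2)$.
There is $c_0>0$ such that
\begin{equation}\label{ident}
\E\ell(e_1-v)-\E\ell(e_1)\ge c_0\min(v^2,1)\qquad\text{for all }v\in\R .
\end{equation}

The second part of A1 only names the constant $K\ge1$. Every log-concave law
satisfies it with $K\le C\log(d+1)$ (Klartag (2023)). The constant is bounded
for normal laws and for linear images of independent log-concave variables.
Define
\[
\psi(v)=v\,\one(|v|\le\xi),\qquad A=\alpha-\xi\{f(\xi)+f(-\xi)\},\qquad
\sigma_*^2=\E\psi(e_1)^2/A^2,\qquad \varsigma=-f'/f .
\]
Integration by parts gives $\E[\varsigma(e_1)\psi(e_1)]=A$. The left side of
(\ref{ident}) has second derivative $2A$ at zero, so $A\ge c_0$.

Condition (\ref{ident}) identifies the intercept. It holds if $f$ is even and
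strictly decreasing on $(0,\infty)$, because then $A>0$ and the left side is
even and non-decreasing in $|v|$. Thus A2 covers normal, logistic, Student and
Cauchy errors. Symmetry is not required: (\ref{ident}) survives a small
proportion of remote one-sided gross errors.

Throughout, $C$ and $c$ are positive constants that depend only on $f$ and
$\alpha$ and may change from line to line. Put
\[
\theta=\Sigma^{1/2}(\beta-\beta_0),\qquad
\nu=m-m_0+\{(\E x_1)^\top(\beta-\beta_0)\}1_n .
\]
Then $r_i=e_i-\tilde x_i^\top\theta-\nu_i$ and $\Pi(m)=\Pi(m_0+\nu)$. In the rest
of this section, in all lemmas and in all proofs we therefore take $\E x_i=0$
and $\Sigma=I$. Write $z_i=(x_i,e_i)$.

\hd{Lemma 2.1} Assume A1, and let $x=x_1$ have density $e^{-V}$ with $V$ smooth.
Let $\|a\|=1$ and $0<\epsilon\le1$. There is a smooth compactly supported
$\tau:\R^d\to\R^d$ such that, with $b=\tau^\top\nabla V-\mathrm{div}\,\tau$,
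\[
\E(b(x)-a^\top x)^2\le\epsilon^2,\quad \|\E\tau(x)-a\|\le\epsilon,\quad
\E\|\tau(x)\|^2\le4K,\quad \E\|\nabla\tau(x)\|_F^2\le4 .
\]

\hd{Proof:} This is a standard use of Bochner's formula, as in Cordero-Erausquin
et al.\ (2004) and Klartag (2009). See the Appendix. \pend

With these $\tau$ and $b$, define for a Lipschitz function $G(z_1,\dots,z_n)$
\[
L_iG=b(x_i)\,\frac{\partial G}{\partial e_i}
-\varsigma(e_i)\,\tau(x_i)^\top\nabla_{x_i}G .
\]
For standard normal data the ideal choice is $\tau=a$. Then $L_i$ generates the
rotations of the plane of $(a^\top x_i,e_i)$.

\hd{Theorem 2.1} Assume A2 and the conditions of Lemma 2.1. Let $M=\xi+1$ and
$\rho>0$. Suppose that $G$ is $M$-Lipschitz in each $e_i$ and $M\rho$-Lipschitz
in each $x_i$, and that $\sum_i(e_i^2+\rho^2\|x_i\|^2)-G$ is convex. Then
$\E[L_iG\mid z_j,\,j\ne i]=0$ and
\begin{equation}\label{skew}
\sum_{i\ne j}\E[L_iG\cdot L_jG]\le Cn\big(\rho\sqrt K+\rho^2K\big).
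\end{equation}

\hd{Proof:} After two integrations by parts, the left side is the sum of $n$
diagonal terms minus a squared norm. See the Appendix. \pend

\hd{Remarks 2.1}

\textbf{(i)} The mechanism is easiest to see for a standard normal vector $Z$, a
smooth convex $G$ and an antisymmetric matrix $J$. The second order Stein
formula (see Bellec and Zhang (2021)) gives
\[
\E(Z^\top J\nabla G)^2=\E\|J\nabla G\|^2+\E\,\mathrm{tr}\{(J\nabla^2G)^2\}.
\]
The last term is usually bounded by a squared Frobenius norm, which blows up as
$\nabla G$ develops jumps. Here it is non-positive and can be dropped.

\textbf{(ii)} A related effect is known in the physics of disordered systems,
where jumps of a pinned interface lower the variance of the pinning force (see
Le Doussal (2010)). We are not aware of an earlier inequality of the form
(\ref{skew}). \pend

\section{Finite sample normal approximation}

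For a fixed $a\in\R^d$ with $a^\top\Sigma^{-1}a=1$, define the remainder $R(a)$
by
\begin{equation}\label{expansion}
\sqrt n\,a^\top(\widehat\beta-\beta_0)
=\frac1{A\sqrt n}\sum_{i=1}^n a^\top\Sigma^{-1}(x_i-\E x_i)\,\psi(e_i)+R(a).
\end{equation}
With $\Phi$ the standard normal distribution function, put
\[
\Kol(a)=\sup_{v\in\R}\Big|\PP\big(\sqrt n\,a^\top(\widehat\beta-\beta_0)
\le\sigma_*v\big)-\Phi(v)\Big| .
\]
All bounds below hold for every such $a$.

\subsection{Consistency implies normality}

\hd{Definition 3.1 Local fits.} A pair $(\theta,\nu)$ is \emph{$\rho$-local} if
$\|\theta\|\le\rho$ and $|\nu_i|\le\rho$ for all but at most $n\rho^2$ indices
$i$. Let $\mathcal L_\rho$ be the event that $(\widehat\theta,\widehat\nu)$ is
$\rho$-local.

\vskip 3mm
Like the prediction error in Z25, this notion ignores some of the fitted values.
Let $H$ be Huber's function, with $H(0)=0$ and $H'(v)=\max(-M,\min(v,M))$. For a
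pair $(\theta,\nu)$, let $w\in\{0,1\}^n$ mark $h$ smallest absolute residuals,
with ties broken in any way, and put $\psi_i=w_iH'(r_i)$.

\hd{Lemma 3.1} Assume A1 and A2, and let $\sqrt{d/n}\le\rho\le c$.

(i) There is an event $\Omega_\rho$ of probability at least $1-e^{-2n\rho^2}$ on
which every $\rho$-local pair satisfies
\[
\big||r|_{h:n}-\xi\big|\le C\rho\le1
\qquad\text{and}\qquad \frac1n\sum_i|\psi_i-\psi(e_i)|\le C\rho .
\]

(ii) For each unit vector $a$ there is a random variable with mean at most
$C\rho$ that bounds $n^{-1}\sum_i(a^\top x_i)^2|\psi_i-\psi(e_i)|$ for all
$\rho$-local pairs.

\hd{Proof:} See the Appendix. \pend

Lemma 3.1 controls the variances of $n$ terms and Theorem 2.1 controls their
covariances. Together they give the central result.

\hd{Theorem 3.1} Assume A1 and A2, let $\Pi$ be any penalty as in Definition
1.1, and let $\sqrt{d/n}\le\rho\le c/K$. Then, for all $t>0$,
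\begin{align}
\PP(|R(a)|>t)&\le CK\rho/t^2+e^{-2n\rho^2}+\PP(\mathcal L_\rho^c),
\label{main1}\\
\Kol(a)&\le C(K\rho)^{1/3}+e^{-2n\rho^2}+\PP(\mathcal L_\rho^c).\label{main2}
\end{align}

\hd{Proof:} We apply Theorem 2.1 to a localized version of the minimum value in
(\ref{est}). See the Appendix. \pend

The bounds contain no measure of the complexity of $\Pi$. If $K$ is bounded,
$\rho$ may tend to zero arbitrarily slowly.

\subsection{The ordinary LTS}

To use Theorem 3.1 we need only consistency. For the sparse cases put
\begin{equation}\label{kappa}
\kappa=\frac{d+\log n}{n}+
\begin{cases}
\big(\lambda_1\|\gamma_0\|_1+\lambda_2\|\gamma_0\|^2\big)^2
+\lambda_1^{-1}\sqrt{\log(2q)/n}&\text{in case (E)},\\[1ex]
s\log(eq/s)/n&\text{in case (S)}.
\end{cases}
\end{equation}

\hd{Lemma 3.2} Assume A1 and A2. The following hold for a sufficiently large
$C\ge1$.

(i) In case (O), if $u\ge1$, $p+u\le cn$ and $\rho=C\sqrt{(p+u)/n}$, then
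$\PP(\mathcal L_\rho^c)\le4e^{-u}$.

(ii) In cases (E) and (S), if $\kappa\le c$ and $\rho=C\kappa^{1/8}$, then
$\PP(\mathcal L_\rho^c)\le3/n$.

\hd{Proof:} The trimmed sum is compared with $\sum_i\ell(r_i)$, which avoids a
union bound over the $\binom nh$ subsets. See the Appendix. \pend

\hd{Theorem 3.2} Assume A1 and A2, and consider the ordinary LTS.

(i) Let $\delta\in(0,1)$ and $K^2\{p+\log(1/\delta)\}\le cn$. With probability
at least $1-\delta$,
\[
|R(a)|\le C\sqrt{K/\delta}\,\Big(\frac{p+\log(1/\delta)}n\Big)^{1/4}.
\]

(ii) One has $\Kol(a)\le C\{K^2(p+\log n)/n\}^{1/6}$.

\noindent
In particular, $R(a)\to0$ in probability and $\Kol(a)\to0$, uniformly in $a$,
whenever $K^2p=o(n)$. For arbitrary log-concave designs it suffices that
$p\log^2p=o(n)$.

\hd{Proof:} See the Appendix. \pend

The next result shows that the dependence on $p/n$ in (i) is exact. Recall that
an estimator is regression equivariant if adding $t+x_i^\top\beta$ to every
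$y_i$ adds $\beta$ to the estimated slope. The ordinary LTS has this property
when $h\ge p$ and ties between subsets are broken in a fixed order.

\hd{Theorem 3.3} Let the covariates be normal and the errors centered normal,
and let $3\le p\le n$ and $n\ge C$. For every regression equivariant estimator,
the remainder defined by (\ref{expansion}) satisfies
\[
\PP\big(|R(a)|\ge c\,(p/n)^{1/4}\big)\ge1/3 .
\]

\hd{Proof:} Reflecting the errors in the span of the other covariates changes
the linear term but not the estimated contrast. See the Appendix. \pend

\hd{Remarks 3.1}

\textbf{(i)} In the normal model, the remainder of the LTS thus vanishes if and
only if $p=o(n)$. For fixed $p$ its order is $n^{-1/4}$, as for sample quantiles
(Kiefer (1967)). We do not claim that the exponent in Theorem 3.2(ii) is sharp.

\textbf{(ii)} Taking a supremum of the score process over a ball of radius
$\sqrt{p/n}$ leads to a remainder of order $\sqrt p\,(p/n)^{1/4}$, which is the
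source of the condition $p^3=o(n)$. For spherical designs the factor $\sqrt p$
can be removed by symmetry. Theorem 3.2 removes it without any symmetry or
independence among the covariates.

\textbf{(iii)} For $N(0,\sigma^2)$ errors, $\sigma_*^2=\sigma^2/A$, and $A$
depends only on $\alpha$. By Lemma 3.1,
$\widehat\sigma=|\widehat r|_{h:n}/\Phi^{-1}((1+\alpha)/2)$ is consistent. The
sample covariance $\widehat\Sigma$ is consistent relative to $\Sigma$ in
operator norm when $d=o(n)$ (Adamczak et al.\ (2010)). Hence the usual interval
\[
a^\top\widehat\beta\pm\Phi^{-1}(1-\delta/2)\,\widehat\sigma
\big\{a^\top\widehat\Sigma^{-1}a/(An)\big\}^{1/2}
\]
has coverage tending to $1-\delta$ whenever $K^2p=o(n)$. \pend

\subsection{The penalized LTS in sparse models}

\hd{Theorem 3.4} Assume A1 and A2. In cases (E) and (S), with $\kappa$ as in
(\ref{kappa}),
\[
\Kol(a)\le CK^{1/3}\kappa^{1/24}.
\]
If $K$ is bounded and $\kappa\to0$, then also $R(a)\to0$ in probability.

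\hd{Proof:} See the Appendix. \pend

\hd{Remarks 3.2}

\textbf{(i)} Let $K$ be bounded and $d=o(n)$. In case (S) it suffices that
$s\log(eq/s)=o(n)$, which is the condition for consistent prediction over all
designs (Verzelen (2012)). In case (E), suitable penalty levels exist whenever
$(1+\|\gamma_0\|_1^2)\log(2q)=o(n)$. The limit is the same as if $m_0$ were
known. No incoherence or eigenvalue condition is placed on $U$. We have not
optimized the exponent $1/24$.

\textbf{(ii)} Inference after selection usually requires $s\log q=o(\sqrt n)$
(Belloni et al.\ (2014)). Known ways past this condition use sample splitting
(Wager et al.\ (2016)) or convex estimators with a known normal design
(Javanmard and Montanari (2018), Bellec and Zhang (2023)). Here both the
variables and the observations are selected on the full sample by a non-convex
criterion, and no correction is made.

\textbf{(iii)} Since $U$ is fixed, the $x_i$ are randomized independently of it.
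With unknown dependence, intervals of length $n^{-1/2}$ are in general
impossible for $s\log q\gg\sqrt n$ (Cai and Guo (2017)). If $s=q$, however,
$\widehat\beta$ does not change when linear combinations of the columns of $U$
are added to the covariates. The ordinary LTS may therefore include $o(n)$
arbitrary further columns, such as dummy variables, on which the mean of $x_i$
depends linearly in an unknown way. \pend

\section{Concluding remarks}

For log-concave designs, non-convexity costs the LTS at most logarithmic factors
in the range of dimensions where its classical expansion is valid, and nothing
when $K$ is bounded. In sparse models with randomized covariates of interest, a
trimmed prediction bound does lead to inference, as Z25 hoped, provided only
that the bound tends to zero. Theorem 2.1 does not refer to trimming, so it may
be useful for other estimators defined by a global minimum.

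Two limitations should be stated. First, the proof integrates by parts in the
covariates of interest. It does not cover coefficients of fixed or discrete
covariates, and we do not know the optimal dimension for them. Second, the
results concern the global minimizer. Exact algorithms are being developed (see
Meng et al.\ (2026)), but our theorems make no claim about a local minimizer
returned by a heuristic.

\section[Appendix]{Appendix: proofs of main results}

\hd{Proof of Lemma 2.1}

Put $\mathcal A\varphi=\nabla V^\top\nabla\varphi-\Delta\varphi$. Suppose that
$g\in L^2(e^{-V})$ is orthogonal to $\mathcal A\varphi$ for all
$\varphi\in C_c^\infty$. Then $\mathcal Ag=0$, and $g$ is smooth by elliptic
regularity. Take $\zeta_k\in C_c^\infty$ equal to one on the ball of radius $k$,
with $\|\nabla\zeta_k\|\le1/k$. Since $\E[\nabla g^\top\nabla(\zeta_k^2g)]=0$,
\[
\E\|\nabla(\zeta_kg)\|^2=\E\big[g^2\|\nabla\zeta_k\|^2\big]\to0 .
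\]
So $g$ is constant. Hence the functions $\mathcal A\varphi$ are dense among
square integrable functions of mean zero.

Choose $\varphi$ so that $b=\mathcal A\varphi$ satisfies
$\E(b-a^\top x)^2\le\epsilon^2$, and set $\tau=\nabla\varphi$. Then
$\E b^2\le4$. For every smooth $g$,
\begin{equation}\label{ibp}
\E[\tau^\top\nabla g]=\E[bg].
\end{equation}
Thus $\E b=0$, and $\E\tau-a=\E[(b-a^\top x)x]$ has norm at most $\epsilon$ by
Bessel's inequality. By A1,
$\E\|\tau\|^2=\E[b\varphi]\le2(K\E\|\tau\|^2)^{1/2}$, so $\E\|\tau\|^2\le4K$.
Finally, Bochner's formula
\[
\E b^2=\E\|\nabla^2\varphi\|_F^2+\E[\nabla\varphi^\top\nabla^2V\,\nabla\varphi]
\]
and the convexity of $V$ give the last bound. \pend

\hd{Proof of Theorem 2.1}

Convolving $G$ with a narrow normal density preserves the hypotheses. As the
width tends to zero, the gradients converge boundedly and almost everywhere, so
the variables $L_iG$ converge in $L^2$. We may therefore assume that $G$ is
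smooth, with bounded derivatives of every positive order.

\emph{Step 1: integration by parts.} Write $D_i=\partial/\partial e_i$ and
$T_i=\tau(x_i)^\top\nabla_{x_i}$. These $2n$ operators commute. Let $\E_i$
denote integration over $z_i$ alone. For smooth $F$ that is bounded in $z_i$
together with its derivatives, $\E_i[T_iF]=\E_i[b(x_i)F]$ and
$\E_i[D_iF]=\E_i[\varsigma(e_i)F]$. Therefore
\begin{equation}\label{bracket}
\E_i[F\,L_iG]=\E_i[T_i(F\,D_iG)-D_i(F\,T_iG)]
=\E_i[T_iF\cdot D_iG-D_iF\cdot T_iG].
\end{equation}
The choice $F=1$ proves the first claim. For $j\ne i$ take $F=L_jG$. Since $L_j$
commutes with $D_i$ and $T_i$,
\[
\E[L_iG\cdot L_jG]=\E[D_iG\cdot L_j(T_iG)-T_iG\cdot L_j(D_iG)].
\]
Applying (\ref{bracket}) with index $j$ to both terms gives
\begin{equation}\label{cross}
\E[L_iG\cdot L_jG]=-2\,\E[D_iD_jG\cdot T_iT_jG-D_iT_jG\cdot D_jT_iG].
\end{equation}

\emph{Step 2: the sign.} At a fixed sample point, the Hessian of
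$\sum_i(e_i^2+\rho^2\|x_i\|^2)-G$ is a positive semidefinite bilinear form.
Evaluate it on the $2n$ directions of $D_1,\dots,D_n,T_1,\dots,T_n$. The result
is the Gram matrix of some vectors
$\mathsf u_1,\dots,\mathsf u_n,\mathsf v_1,\dots,\mathsf v_n$. Put
\[
\mathsf P_{ij}=\mathsf u_i^\top\mathsf u_j,\qquad
\mathsf N_{ij}=\mathsf v_i^\top\mathsf v_j,\qquad
\mathsf Q_{ij}=\mathsf u_i^\top\mathsf v_j .
\]
For $i\ne j$ these equal $-D_iD_jG$, $-T_iT_jG$ and $-D_iT_jG$. Moreover,
\[
\sum_{i,j}(\mathsf P_{ij}\mathsf N_{ij}-\mathsf Q_{ij}\mathsf Q_{ji})
=\frac12\Big\|\sum_i(\mathsf u_i\mathsf v_i^\top-\mathsf v_i\mathsf u_i^\top)
\Big\|_F^2\ge0 .
\]
Together with (\ref{cross}), this yields
\begin{equation}\label{diag}
\sum_{i\ne j}\E[L_iG\cdot L_jG]
\le2\sum_i\E[\mathsf P_{ii}\mathsf N_{ii}-\mathsf Q_{ii}^2].
\end{equation}

\emph{Step 3: the diagonal terms.} Fix $i$ and drop it from the notation. Put
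$g=TG$, so that $|g|\le M\rho\|\tau\|$. Then
\[
\mathsf P=2-D^2G\ge0,\qquad \mathsf Q=-Dg,\qquad
\mathsf N=2\rho^2\|\tau\|^2-Tg+\{(\nabla\tau)\tau\}^\top\nabla_xG .
\]
Since $T\mathsf P=-D^2g$, formula (\ref{ibp}) gives
$-\E[\mathsf P\,Tg]=-\E[b\,\mathsf Pg]-\E[gD^2g]$. Also
$gD^2g+(Dg)^2=\frac12D^2(g^2)$. Hence
\[
\E[\mathsf{PN}-\mathsf Q^2]
=\E\Big[\mathsf P\Big(2\rho^2\|\tau\|^2+\{(\nabla\tau)\tau\}^\top\nabla_xG-bg
\Big)\Big]-\frac12\E[D^2(g^2)].
\]
Two integrations by parts in $e$ give
$|\E D^2(g^2)|\le M^2\rho^2\,\E\|\tau\|^2\int|f''|\le C\rho^2K$. The factor
multiplying $\mathsf P$ is at most
\[
2\rho^2\|\tau\|^2+M\rho\|\tau\|\big(\|\nabla\tau\|_F+|b|\big).
\]
This bound depends only on $x$, and by Lemma 2.1 its mean is at most
$8\rho^2K+8M\rho\sqrt K$. Finally $\mathsf P\ge0$, and with all other variables
fixed,
\[
\int\mathsf Pf\,de=2+\int DG\,f'\,de\le2+M\int|f'|\le C .
\]
Each term on the right of (\ref{diag}) is thus at most
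$C(\rho\sqrt K+\rho^2K)$. \pend

\hd{Proof of Lemma 3.1}

Write $\PP_n$ for the average over $i$. Let $g(x)$ be either $1$ or
$(a^\top x)^2$. Then $\E g=1$, and $\E g^2\le C$ by log-concavity. Let
$\mathcal B$ be the class of unions of four subsets of $\R^{d+1}$, each an
intersection of two open or closed half-spaces. Its VC dimension is at most
$Cd$. Put
\[
\Delta_g=\sup_{B\in\mathcal B}\big|\PP_n[g\one_B]-\E[g\one_B]\big| .
\]
The maximal inequality for VC classes (van der Vaart and Wellner (1996),
Theorems 2.6.7 and 2.14.1) gives $\E\Delta_g\le C(d\,\E g^2/n)^{1/2}\le C\rho$.
Let $\Omega_\rho=\{\Delta_1\le\E\Delta_1+\rho\}$. It has probability at least
$1-e^{-2n\rho^2}$ by the bounded differences inequality.

Fix a $\rho$-local pair and let $t=|r|_{h:n}$. Write $w_i^t=\one(|e_i|\le t)$
and
\[
S_g=\rho+\rho(\PP_ng^2)^{1/2}+\Delta_1+\Delta_g .
\]
By the Cauchy--Schwarz inequality,
$\PP_n[g\one(|\nu|>\rho)]\le\rho(\PP_ng^2)^{1/2}\le S_g$.

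If $w_i\ne w_i^t$, then $t$ lies between $|e_i|$ and $|r_i|$. In that case either
$|\nu_i|>\rho$, or $z_i$ belongs to
\[
B=\big\{(x,e):\big||e|-t\big|\le|x^\top\theta|+\rho\big\}\in\mathcal B .
\]
Since $f$ is bounded, $\E[g\one_B]\le C\rho$ for all fixed $t$ and
$\|\theta\|\le\rho$. Hence $\PP_n[g|w-w^t|]\le CS_g$.

Take $g=1$ in this bound and use $|\PP_nw-\alpha|\le2\rho^2$. With $F_0$ the
distribution function of $|e_1|$, we obtain
\begin{equation}\label{thr}
|F_0(t)-F_0(\xi)|\le CS_1 .
\end{equation}
Consequently $\PP_n[g|w^t-w^\xi|]\le|F_0(t)-F_0(\xi)|+\Delta_g\le CS_g$.

Next, $\min(|x^\top\theta|,2M)=\int_0^{2M}\one(|x^\top\theta|>v)\,dv$. So
$\PP_n[g\min(|x^\top\theta|,2M)]\le C\rho+2M\Delta_g$. Since
$\psi(e_i)=w_i^\xi H'(e_i)$,
\[
|\psi_i-\psi(e_i)|\le\min(|x_i^\top\theta|,2M)+\rho+2M\one(|\nu_i|>\rho)
+M|w_i-w_i^\xi| .
\]
The bounds above give $n^{-1}\sum_ig(x_i)|\psi_i-\psi(e_i)|\le CS_g$. Part (ii)
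follows from $\E S_g\le C\rho$. On $\Omega_\rho$ we have $S_1\le C\rho$. Since
$F_0'$ is continuous and positive at $\xi$, this and (\ref{thr}) give (i). \pend

\hd{Proof of Theorem 3.1}

We may assume that the design has a smooth positive density. Indeed, replace
$x_i$ by $\sqrt{1-\epsilon}\,x_i+\sqrt\epsilon\,\zeta_i$ with independent
standard normal $\zeta_i$. The new law is centered, isotropic and log-concave,
with Poincar\'e constant at most $(1-\epsilon)K+\epsilon\le K$. It converges to
the old law in total variation as $\epsilon\to0$, so (\ref{main1}) passes to the
limit.

\emph{Step 1: the localized minimum value.} Define
\[
G(z_1,\dots,z_n)=\inf\Big\{\sum_iw_iH(e_i-x_i^\top\theta-\nu_i)
+\frac n2\Pi(m_0+\nu)\Big\}.
\]
The infimum is over $\rho$-local pairs with finite penalty and over
$w\in\{0,1\}^n$ with $\sum_iw_i=h$. This index set does not depend on the data.
Each function $\Gamma$ in the infimum satisfies
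\[
D_i\Gamma=w_iH'(r_i),\qquad \nabla_{x_i}\Gamma=-w_iH'(r_i)\,\theta .
\]
Moreover $\sum_i(e_i^2+\rho^2\|x_i\|^2)-\Gamma$ is convex, because $H''\le1$ and
$(e-x^\top\theta)^2\le2e^2+2\rho^2\|x\|^2$. Hence $G$ satisfies the hypotheses
of Theorem 2.1.

Almost surely $G$ is differentiable at the sample point $z$. Let
$\Gamma_k(z)\to G(z)$. Every limit point $\mathsf g$ of the bounded sequence
$\nabla\Gamma_k(z)$ satisfies
\[
G(z+v)\le G(z)+\mathsf g^\top v+\|v\|^2\qquad\text{for all }v .
\]
So $\nabla\Gamma_k(z)\to\nabla G(z)$. In a minimizing sequence, $w$ can be taken
to mark $h$ smallest absolute residuals. Lemma 3.1(ii) therefore gives, for
every unit $a$,
\begin{equation}\label{small}
\frac1n\sum_i\E\big[(a^\top x_i)^2|D_iG-\psi(e_i)|\big]\le C\rho .
\end{equation}

Let $\mathcal E=\mathcal L_\rho\cap\Omega_\rho$; this event does not depend on
$a$. On $\Omega_\rho$, the retained residuals of every local pair lie in
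$[-M,M]$, where $H(v)=v^2/2$. So on $\mathcal E$ the estimator attains the
infimum that defines $G$. Put $\widehat\psi_i=\widehat w_i\widehat r_i$. Almost
surely on $\mathcal E$,
\begin{equation}\label{foc}
D_iG=\widehat\psi_i,\qquad \nabla_{x_i}G=-\widehat\psi_i\widehat\theta,\qquad
\sum_i\widehat\psi_ix_i=0 .
\end{equation}
The last identity is the normal equation for $\theta$, with $\widehat w$ and
$\widehat\nu$ held fixed.

\emph{Step 2: a sum with small variance.} Fix a unit vector $a$, and take $\tau$
and $b$ from Lemma 2.1 with $\epsilon=1/n$. Put
\[
Y_i=L_iG-b(x_i)\psi(e_i),\qquad v_i=\varsigma(e_i)\tau(x_i),\qquad
\Lambda=\E[v_1v_1^\top].
\]
Then $\mathrm{tr}\,\Lambda\le CK$. Both terms of $Y_i$ have mean zero given the
other observations, and the second depends only on $z_i$. So
$\E[Y_iY_j]=\E[L_iG\cdot L_jG]$ for $i\ne j$. Also
\[
|Y_i|\le|a^\top x_i|\,|D_iG-\psi(e_i)|+2M|b(x_i)-a^\top x_i|+M\rho\|v_i\| .
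\]
By (\ref{small}) and $|D_iG-\psi(e_i)|\le2M$, it follows that
$n^{-1}\sum_i\E Y_i^2\le C(\rho+n^{-2}+\rho^2K)$. With Theorem 2.1 we conclude
that
\begin{equation}\label{var}
\E\Big(\frac1{\sqrt n}\sum_iY_i\Big)^2\le CK\rho .
\end{equation}

\emph{Step 3: decomposition of the remainder.} On $\mathcal E$, (\ref{foc})
gives
$Y_i=b(x_i)\{\widehat\psi_i-\psi(e_i)\}+\widehat\psi_iv_i^\top\widehat\theta$.
Using the normal equation, we get
\[
A\,R(a)=\frac1{\sqrt n}\sum_iY_i-I_1-I_2-I_3,
\]
where
\begin{align*}
I_1&=\frac1{\sqrt n}\sum_i\{b(x_i)-a^\top x_i\}\{\widehat\psi_i-\psi(e_i)\},\\
I_2&=\sqrt n\Big(\frac1n\sum_i\psi(e_i)v_i-Aa\Big)^\top\widehat\theta,\\
I_3&=\frac1{\sqrt n}\sum_i\{\widehat\psi_i-\psi(e_i)\}\,v_i^\top\widehat\theta .
\end{align*}
Write $\|X\|_{\mathcal E}=(\E[X^2\one_{\mathcal E}])^{1/2}$. Clearly
$\|I_1\|_{\mathcal E}\le2M/\sqrt n\le C\rho$. The vectors $\psi(e_i)v_i$ are
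i.i.d., with mean $A\,\E\tau$ and second moment at most $CK$. Since
$\|\widehat\theta\|\le\rho$ on $\mathcal E$, we get
$\|I_2\|_{\mathcal E}\le C\rho\sqrt K$.

\emph{Step 4: the term $I_3$.} Put $\bar t=(\rho\,\mathrm{tr}\,\Lambda)^{1/2}$
and
\[
W=\sup_{\|\theta\|\le\rho,\ 0\le t\le\bar t}
\Big|\frac1n\sum_i(|v_i^\top\theta|-t)_+-\E(|v_1^\top\theta|-t)_+\Big| .
\]
We have $(|v^\top\theta|-t)_+=(v^\top\theta-t)_++(-v^\top\theta-t)_+$. Apply
symmetrization and the contraction principle (Ledoux and Talagrand (1991), Lemma
6.3 and Theorem 4.12) to each part. With independent random signs
$\varepsilon_i$, this gives
\[
\E W^2\le\frac C{n^2}\,\E\Big(\rho\Big\|\sum_i\varepsilon_iv_i\Big\|
+\bar t\,\Big|\sum_i\varepsilon_i\Big|\Big)^2\le\frac{CK\rho}n .
\]
For $\|\theta\|\le\rho$ put
$t(\theta)=(\theta^\top\Lambda\theta/\rho)^{1/2}\le\bar t$. The inequality
$(|v|-t)_+\le v^2/(4t)$ shows that
$\E(|v_1^\top\theta|-t(\theta))_+\le\rho\,t(\theta)$. This is also true when
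$t(\theta)=0$. Now use
$|v_i^\top\widehat\theta|\le t+(|v_i^\top\widehat\theta|-t)_+$ with
$t=t(\widehat\theta)$, together with Lemma 3.1(i). On $\mathcal E$,
\[
|I_3|\le C\sqrt n\,\{\rho\,t(\widehat\theta)+W\}
=C\sqrt n\,\big\{(\rho\,\widehat\theta^\top\Lambda\widehat\theta)^{1/2}+W\big\}.
\]

\emph{Step 5: closing the estimate.} Define the finite number
\[
\chi=\sqrt n\sup_{\|a\|=1}\|a^\top\widehat\theta\|_{\mathcal E}.
\]
The matrix $\Lambda$ is non-random. Expanding in its eigenvectors gives
\[
n\,\E[\widehat\theta^\top\Lambda\widehat\theta\,\one_{\mathcal E}]
\le\chi^2\,\mathrm{tr}\,\Lambda\le CK\chi^2 .
\]
Combining this with (\ref{var}) and Steps 3 and 4, we find for every unit $a$
that
\[
\|R(a)\|_{\mathcal E}\le C_1\sqrt{K\rho}\,(1+\chi).
\]
The linear term in (\ref{expansion}) has mean zero and variance $\sigma_*^2$.
Taking the supremum over $a$ therefore gives
$\chi\le\sigma_*+C_1\sqrt{K\rho}\,(1+\chi)$. If $C_1\sqrt{K\rho}\le1/2$, then
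$\chi\le2\sigma_*+1$, and so $\E[R(a)^2\one_{\mathcal E}]\le CK\rho$. Markov's
inequality proves (\ref{main1}).

The summands of the linear term have bounded third moments. By the
Berry--Esseen theorem, $\Kol(a)\le Cn^{-1/2}+Ct+\PP(|R(a)|>t)$. The choice
$t=(K\rho)^{1/3}$ gives (\ref{main2}). \pend

\hd{Proof of Lemma 3.2}

Put $\mathcal R_n(\theta,\nu)=n^{-1}\sum_i\{\ell(r_i)-\ell(e_i)\}$, and let
$\mathcal R(\theta,\nu)$ be its mean. Let $u\ge1$ and $d+u\le cn$. We use three
facts.

\emph{Curvature.} The variable $Y=x_i^\top\theta+\nu_i$ has
$\E Y^2=\|\theta\|^2+\nu_i^2$ and $\E Y^4\le C(\E Y^2)^2$. By (\ref{ident}) and
the Paley--Zygmund inequality,
\begin{equation}\label{curv}
\mathcal R(\theta,\nu)\ge\frac cn\sum_i\min(\|\theta\|^2+\nu_i^2,1).
\end{equation}

\emph{Basic inequality.} For every residual vector,
$\sum_{i\le h}r_{i:n}^2+(n-h)\xi^2\ge\sum_i\ell(r_i)$. At $r=e$, the two sides
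differ by at most $|N_0-h|\,|e_{h:n}^2-\xi^2|$, where
$N_0=\#\{i:|e_i|\le\xi\}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with
probability at least $1-2e^{-2u}$ both $|N_0-h|/n$ and $|e^2_{h:n}-\xi^2|$ are
at most $C(\sqrt{u/n}+d/n)$. On this event, (\ref{est}) implies
\begin{equation}\label{basic}
\mathcal R_n(\widehat\theta,\widehat\nu)+\Pi(\widehat m)
\le\Pi(m_0)+C(d+u)/n .
\end{equation}

\emph{Uniform deviation.} Let $\nu$ range over an affine subspace of dimension
at most $k$, and let $\theta\in\R^d$ and $v\ge0$. The binary vectors
$(\one(r_i^2>v))_{i\le n}$ form a class of VC dimension at most $C(d+k)$. Since
$\ell(r)=\int_0^{\xi^2}\one(r^2>v)\,dv$, symmetrization and the VC bound give
$\E\sup|\mathcal R_n-\mathcal R|\le C\sqrt{(d+k)/n}$. Now apply the bounded
differences inequality and a union bound. For a union of $N$ such subspaces,
with probability at least $1-e^{-u}$,
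\begin{equation}\label{dev}
\sup|\mathcal R_n-\mathcal R|\le C\sqrt{(d+k+\log N+u)/n}.
\end{equation}

(i) Here $\nu$ is constant. Write $\vartheta=(\theta,\nu_1)\in\R^p$. By
(\ref{curv})--(\ref{dev}) with $N=k=1$, we have $\|\widehat\vartheta\|<1$ if
$c$ is small. Hence
$\mathcal R(\widehat\vartheta)\ge c\|\widehat\vartheta\|^2$.

The function $\ell$ is bounded and $2\xi$-Lipschitz. On the ball
$\|\vartheta\|\le\eta$, the summands of $\mathcal R_n$ therefore have variance
at most $C\eta^2$, and contraction gives
$\E\sup|\mathcal R_n-\mathcal R|\le C\eta\sqrt{p/n}$. By Talagrand's inequality
(Bousquet (2002)), with probability at least $1-e^{-u-j}$,
\[
\sup_{\|\vartheta\|\le2^j\rho}|\mathcal R_n-\mathcal R|
\le C\Big(2^j\rho\sqrt{\frac{p+u+j}n}+\frac{u+j}n\Big).
\]
These bounds hold for all $j\ge1$ with probability at least $1-e^{-u}$. If
$2^{j-1}\rho<\|\widehat\vartheta\|\le2^j\rho$, then (\ref{basic}) forces
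\[
c\,4^j\rho^2\le C\Big(2^j\rho\sqrt{\frac{p+u+j}n}+\frac{p+u+j}n\Big).
\]
This is false for every $j\ge1$ when $\rho$ is a large multiple of
$\sqrt{(p+u)/n}$. So $\|\widehat\vartheta\|\le\rho$ with probability at least
$1-4e^{-u}$.

(ii) Take $u=\log n$. In case (S), apply (\ref{dev}) with $k=s+1$ and
$N=\binom qs$. With (\ref{basic}), it gives
$\mathcal R(\widehat\theta,\widehat\nu)\le C\sqrt\kappa$.

In case (E), we have $\Pi(m_0)\le\sqrt\kappa$ and $\mathcal R_n\ge-\xi^2$. So
(\ref{basic}) gives $\|\widehat\gamma-\gamma_0\|_1\le B:=C/\lambda_1$. Let $j$
be a positive integer, and consider the averages of $j$ vectors, each of which
is zero or $\pm B$ times a column of $U$. There are at most $(2q+1)^j$ of them.
By Maurey's sampling argument, one of them is within $B/\sqrt j$ of
$U(\widehat\gamma-\gamma_0)$ in the norm $\|\cdot\|/\sqrt n$. Both
$\mathcal R_n$ and $\mathcal R$ are $2\xi$-Lipschitz in $\nu$ for this norm.

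Choose $j=\lceil B\sqrt{n/\log(2q)}\rceil$, so that $B/\sqrt j\le C\sqrt\kappa$
and $j\log(2q+1)/n\le C\kappa$. Apply (\ref{dev}) to the lines through these
averages in the direction $1_n$. Again we get
$\mathcal R(\widehat\theta,\widehat\nu)\le C\sqrt\kappa$.

In both cases, (\ref{curv}) shows that with probability at least $1-3/n$,
\[
\frac1n\sum_i\min(\|\widehat\theta\|^2+\widehat\nu_i^2,1)\le\rho^4<1 .
\]
Thus $\|\widehat\theta\|\le\rho$, and at most $n\rho^2$ indices have
$|\widehat\nu_i|>\rho$. \pend

\hd{Proofs of Theorems 3.2 and 3.4}

For Theorem 3.2(i), take $\rho$ from Lemma 3.2(i) with $u=\log(10/\delta)$. The
last two terms of (\ref{main1}) sum to at most $\delta/2$. Choose $t$ so that
the first term equals $\delta/2$. For (ii), take $u=\log n$ and use
(\ref{main2}). The bound is trivial when $K\rho>c$.

For the limit statements, let $u\to\infty$ so slowly that $K^2(p+u)/n\to0$, and
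apply Lemma 3.2(i) and Theorem 3.1. The statement for arbitrary log-concave
designs follows from $K\le C\log p$.

Theorem 3.4 follows in the same way from Theorem 3.1 and Lemma 3.2(ii). There
$n\rho^2\ge\log n$, and the bound is again trivial when $K\rho>c$. \pend

\hd{Proof of Theorem 3.3}

After standardizing and rotating, the $x_i$ and $e_i$ are standard normal and
$a$ is the first coordinate vector. Put $k=\min(d-1,\lfloor n/2\rfloor)\ge1$ and
$\eta=\sqrt{k/n}$, so that $\eta\ge c\sqrt{p/n}$. Let $\mathbf P$ be the
projection onto the span of columns $2,\dots,k+1$ of the design. Define
$e'=e-2\mathbf Pe$.

Given the design, $e'$ has the same law as $e$. By equivariance, replacing $e$
by $e'$ does not change $a^\top\widehat\beta$. The two remainders $R$ and $R'$
therefore have the same law, and
\[
R'-R=\frac1{A\sqrt n}\sum_ix_{i1}\{\psi(e_i)-\psi(e_i')\}.
\]
The first column is independent of $(e,e')$. Given $(e,e')$, the difference is
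thus centered normal with variance
\[
S^2=\frac1{A^2n}\sum_i\{\psi(e_i)-\psi(e_i')\}^2 .
\]
We show that $\PP(S^2\ge c\eta)\ge0.8$.

The ratio $B=\|\mathbf Pe\|^2/\|e\|^2$ has the $\mathrm{Beta}(k/2,(n-k)/2)$ law.
By rotation invariance, $(e,e')$ can be represented as
\[
e'=(1-2B)e+2\sqrt{B(1-B)}\,\|e\|\,\zeta_\perp/\|\zeta_\perp\| .
\]
Here $\zeta\sim N(0,I_n)$ is independent of $(e,B)$, and $\zeta_\perp$ is its
component orthogonal to $e$. The variables $\chi_j^2/j$ are bounded away from
zero and infinity in probability, uniformly in $j\ge1$. So with probability at
least $0.9$,
\[
e'=(1-\eta_1)e+\eta_2\zeta\qquad\text{with }|\eta_1|\le C\eta
\text{ and }\eta_2\ge c\eta .
\]

Let $\mathcal I$ be the set of $i$ with $\xi(1-\eta)\le e_i\le\xi$ and
$\zeta_i\ge C_2$. If $C_2$ is large, then on the event above every
$i\in\mathcal I$ has $e_i'>\xi$, and hence $\psi(e_i)-\psi(e_i')\ge\xi/4$. The
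size of $\mathcal I$ is binomial, with mean at least $cn\eta\ge c\sqrt n$. For
$n\ge C$ it exceeds half its mean with probability at least $0.9$. This proves
the claim about $S^2$.

It follows that $\PP(|R-R'|\ge2c\sqrt\eta)\ge2/3$ for a small $c$. Since $R$ and
$R'$ have the same law, $\PP(|R|\ge c\sqrt\eta)\ge1/3$. \pend

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adamczak, R., Litvak, A., Pajor, A. and Tomczak-Jaegermann, N. (2010).
Quantitative estimates of the convergence of the empirical covariance matrix in
log-concave ensembles. \emph{J. Amer. Math. Soc.} 23.

Alfons, A., Croux, C. and Gelper, S. (2013). Sparse least trimmed squares
regression for analyzing high-dimensional large data sets. \emph{Ann. Appl.
Stat.} 7.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and
other applications in high-dimensional inference. \emph{Ann. Statist.} 49.

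Bellec, P. C. and Zhang, C.-H. (2023). Debiasing convex regularized estimators
and interval estimation in linear models. \emph{Ann. Statist.} 51.

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment
effects after selection among high-dimensional controls. \emph{Rev. Econ.
Stud.} 81.

Bousquet, O. (2002). A Bennett concentration inequality and its application to
suprema of empirical processes. \emph{C. R. Math.} 334.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear
regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.

\v C\'\i\v zek, P. (2006). Least trimmed squares in nonlinear regression under
dependence. \emph{J. Statist. Plann. Inference} 136.

Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture
for the Gaussian measure of dilates of symmetric convex sets and related
problems. \emph{J. Funct. Anal.} 214.

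El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust
regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci.} 110.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions.
\emph{J. Multivariate Anal.} 73.

Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte
Carlo. \emph{Ann. Statist.} 1.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size
for Gaussian designs. \emph{Ann. Statist.} 46.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. \emph{Ann.
Math. Statist.} 38.

Klartag, B. (2009). A Berry--Esseen type inequality for convex bodies with an
unconditional basis. \emph{Probab. Theory Related Fields} 145.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex
sets. \emph{Ars Inveniendi Analytica}.

Kurnaz, F. S., Hoffmann, I. and Filzmoser, P. (2018). Robust and sparse
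estimation methods for high-dimensional linear and logistic regression.
\emph{Chemometr. Intell. Lab. Syst.} 172.

Le Doussal, P. (2010). Exact results and open questions in first principle
functional RG. \emph{Ann. Physics} 325.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}.
Springer.

Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high
dimensional regression M-estimates: fixed design results. \emph{Probab. Theory
Related Fields} 172.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for
high-dimensional robust M-estimators. \emph{Ann. Statist.} 45.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression
with applications to the bootstrap. \emph{Ann. Statist.} 17.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for
nonconvex losses. \emph{Ann. Statist.} 46.

Meng, X., G\'omez, A. and Mazumder, R. (2026). Computation of least trimmed
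squares: a branch-and-bound framework with hyperplane arrangement enhancements.
arXiv:2604.11584.

Portnoy, S. (1985). Asymptotic behavior of M estimators of $p$ regression
parameters when $p^2/n$ is large; II. Normal approximation. \emph{Ann.
Statist.} 13.

Rousseeuw, P. J. (1984). Least median of squares regression. \emph{J. Amer.
Statist. Assoc.} 79.

Rousseeuw, P. J. and Leroy, A. M. (1987). \emph{Robust Regression and Outlier
Detection}. Wiley.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high
dimensional phenomenons. \emph{Electron. J. Stat.} 6.

V\'\i\v sek, J. \'A. (2006). The least trimmed squares, Parts I--III.
\emph{Kybernetika} 42.

Wager, S., Du, W., Taylor, J. and Tibshirani, R. (2016). High-dimensional
regression adjustments in randomized experiments. \emph{Proc. Natl. Acad.
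Sci.} 113.

Welsh, A. H. (1989). On M-processes and M-estimation. \emph{Ann. Statist.} 17.

Yang, E., Lozano, A. C. and Aravkin, A. (2018). A general family of trimmed
estimators for robust high-dimensional data analysis. \emph{Electron. J.
Stat.} 12.

Zuo, Y. (2024). Large sample behavior of the least trimmed squares estimator.
\emph{Mathematics} 12.

Zuo, Y. (2025). Non-asymptotic analysis of the performance of the penalized
least trimmed squares in sparse models. arXiv preprint, January 2025.
\par}
\end{document}
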